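# A sharp reachability condition for the discovery of solution horizons under random costs

Claude

*Autonomous unpublished manuscript*

Bean and Smith showed that a forward algorithm finds the first decision of a shortest path in an infinite network if costs converge uniformly, the optimum is unique, and the stopping sets are weakly reachable and contain optimal states. Weak reachability forces the excess of a state's cost over the best cost at its stage to vanish. We determine how large this excess may be when arbitrary costs on a staged network receive independent normal perturbations at the states. Neither uniform convergence nor uniqueness is assumed, and optimality means efficiency with the same bound on the excess. A bound $r_n$ guarantees almost sure termination on all networks with accumulated variance $v_n$ if and only if Brownian motion almost surely satisfies $|B(v_n)|>r_n$ infinitely often. For bounded $v_n$ this is weak reachability along a subsequence. For stages of bounded size and a fixed variance, it lets the excess grow at order $\sqrt{n\log\log n}$. We also bound the distribution of the forecast horizon and give a sufficient condition for other perturbation laws.

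*Key words:* Infinite horizon optimization, shortest paths, forecast horizons, reachability, random costs, law of the iterated logarithm.

## Introduction

A planner facing an unending sequence of decisions has to commit only to the first. A forward algorithm looks for this decision by solving longer and longer finite problems. It stops when the best paths to all states in a *stopping set* begin in the same way. The basic question is whether this ever happens.

Bean and Smith [4] answered the question for networks with uniformly convergent costs and a unique optimum. Shortest paths to a sequence of states converge to the optimum exactly when the sequence is *weakly reachable*. The algorithm stops if its stopping sets have this property and contain optimal states. The hypotheses suit discounted problems. Without discounting, total costs usually diverge, and the cost of moving between states need not vanish or even stay bounded.

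Other work has addressed the hypotheses separately. Uniqueness is obtained for almost all interest rates in [3], for eventually cyclic optima. It is circumvented by cost perturbation in [13] and by tie-breaking in [14]. Necessary and sufficient conditions for finite detection of an optimal first decision appear in [6] and [12]. For divergent costs, [15] shows that efficient strategies exist, that a reachability condition makes them average optimal, and that a forward procedure recovers one. Their uniqueness is characterized in [16]. Identically distributed random costs on periodic one-dimensional graphs are treated by regeneration in [1]. To our knowledge, none of this work determines how fast the cost of reaching a state may grow.

For fixed costs, no growth can be allowed. Take two disjoint infinite paths whose first arcs cost $0$ and $\varepsilon$ and whose other arcs are free. An algorithm that keeps a state of each in its stopping sets never stops.

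We show that independent noise in the costs changes this, and for normal noise we find the exact limit. The main result is Theorem 8. It obtains the policy convergence and finite termination conclusions of [4], almost surely, without uniform convergence or uniqueness. Weak reachability is replaced by a rate condition that is necessary and sufficient over the class of problems considered. For example, with at most $W$ states per stage and noise of variance $\sigma^2$, a state at stage $n$ may cost

$$\sigma\sqrt{8n\log\log n/W}$$

more than the best state at that stage. The network and the nominal costs are otherwise arbitrary.

The proof draws on three older ideas. Weighing a boundary cost against accumulated noise is the argument of Imry and Ma [10], made rigorous for spin systems by Aizenman and Wehr [2]. Lemmas 1 and 2 adapt the monotone coupling of competing growth processes used by Häggström and Pemantle [9]. Lemma 3 extends Erdős's inequality [7] from one constraint to many, using the chain splitting of [5, 11].

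Section 1 proves that no network keeps two decisions in competition longer than a random walk does. Section 2 derives the conditions for convergence and termination. Section 3 gives applications, and Section 4 concludes.

## 1. Comparison theory

### 1.1. Problem statement

The states of a *staged network* are numbered and are partitioned into finite nonempty stages $\mathcal N_0,\mathcal N_1,\dots$, where $\mathcal N_0$ consists of the root. Each arc, or *decision*, leads from one stage to the next and has a real cost $C(i,j)$. Every state has a successor, and every state but the root has a predecessor. Any network of [4] can be put in this form: place node $i$ in stage $i$, subdivide the arcs that skip stages, and charge each arc's cost to its first piece.

A *strategy* $\pi=(\pi_1,\pi_2,\dots)$ is the sequence of arcs on an infinite path from the root. Paths *converge* to $\pi$ if, for each $k$, they eventually share its first $k$ decisions. We write $s_n\to\infty$ if the stage of $s_n$ tends to infinity.

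Let $f(s)$ be the least cost of a path from the root to $s$. For $s\in\mathcal N_n$ put

$$f_n=\min_{u\in\mathcal N_n}f(u),\qquad e(s)=f(s)-f_n .$$

We call $e(s)$ the *excess* of $s$. Each state $s$ other than the root selects its lowest numbered predecessor $u$ with $f(u)+C(u,s)=f(s)$. Following these choices backward gives a shortest path $\pi^*(s)$ to $s$, the *selected path*.

A strategy is *efficient* if all its initial segments are selected paths. Apart from the rule for ties, this is the notion used in [15]. If $s_n\to\infty$, a diagonal argument shows that every subsequence of $\{\pi^*(s_n)\}$ has a limit point, and every limit point is efficient. In particular, efficient strategies exist.

A *rate* is a nonrandom sequence $r=(r_n)$ in $[0,\infty]$. An efficient strategy is *$r$-optimal* if its state at stage $n$ has excess at most $r_n$ for all large $n$. Its cost over the first $n$ stages is then eventually within $r_n$ of the best possible. If $r_n=o(n)$, it minimizes long run average cost.

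We use the following assumptions where indicated.

**Assumption 1.** $C(i,j)=c(i,j)+X_j$, where the nominal costs $c(i,j)$ are arbitrary real numbers and the $X_j$ are independent random variables.

**Assumption 2.** Each $X_s$ is normal with mean zero and variance $\sigma_s^2>0$, and the numbers $0=v_0<v_1<\cdots$ satisfy

$$v_n-v_{n-1}\le 4\Big(\sum_{s\in\mathcal N_n}\sigma_s^{-2}\Big)^{-1}.$$

We call $v_n$ the *accumulated variance*. With at most $W$ states per stage and $\sigma_s=\sigma$, we may take $v_n=4\sigma^2n/W$. Under both assumptions, shortest paths are almost surely unique, so the rule for ties plays no part.

Independent normal perturbations of the arcs are also covered. Let $X_j$ be the average of the perturbations on the arcs into $j$, weighted by reciprocal variances. The residuals are independent of the $X_j$, so we may condition on them and include them in $c$.

Throughout, $B$ is a standard Brownian motion.

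### 1.2. Competing decisions

Fix $k\ge1$ and color each state of $\mathcal N_k$ red or blue, without reference to the costs. Give each later state the color of its selected predecessor. For $n\ge k$ define the *margin*

$$D_n=\min\{f(s):s\in\mathcal N_n\text{ red}\}-\min\{f(s):s\in\mathcal N_n\text{ blue}\},$$

where $\min\emptyset=\infty$. At least one minimum is finite, so $D_n\in[-\infty,\infty]$ is well defined.

To study the margin, we let the two colors pay different costs. Fix the perturbations before stage $k$. This determines $g(s)=f(s)-X_s$ on $\mathcal N_k$. Given real arrays $x=(x_s)$ and $y=(y_s)$, define values $F$ and colors recursively as follows.

- At stage $k$ the colors are the given ones.
- At a later state $s$, let $u$ be the lowest numbered predecessor minimizing $F(u)+c(u,s)$. Call this minimum $g(s)$ and give $s$ the color of $u$.
- In both cases, $F(s)=g(s)+x_s$ if $s$ is red and $F(s)=g(s)+y_s$ if $s$ is blue.

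Let $D_n(x,y)$ be the margin computed from $F$. It depends only on the entries of $x$ and $y$ in stages $k,\dots,n$.

**Lemma 1.** *Let Assumption 1 hold. Suppose the pairs $(x_s,y_s)$ are independent over $s$, and that $x_s$ and $y_s$ each have the law of $X_s$. Then $\{D_n(x,y)\}_{n\ge k}$ has the conditional law of $\{D_n\}_{n\ge k}$ given the perturbations before stage $k$.*

**Proof.** Put $X'_s=x_s$ if $s$ is red and $X'_s=y_s$ otherwise. The colors in stage $n$ are determined by the pairs in earlier stages. Given those pairs, the $X'_s$, $s\in\mathcal N_n$, are therefore independent and have the laws of the $X_s$. By induction, $X'$ has the law of $X$ on stages $k,k+1,\dots$. The recursion above is the shortest path recursion for the perturbations $X'$. $\square$

**Lemma 2.** *Suppose $\tilde x_s\ge x_s+\alpha_n$ and $\tilde y_s\le y_s-\beta_n$ for all $s\in\mathcal N_n$ and $n\ge k$, where $\alpha_n,\beta_n\ge0$. Then*

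$$D_n(\tilde x,\tilde y)\ge D_n(x,y)+\sum_{j=k}^n(\alpha_j+\beta_j).$$

**Proof.** Let $G=F$ on red states and $G=\infty$ on blue states. Define $H$ in the same way with the colors exchanged. Tildes will mark the quantities computed from $(\tilde x,\tilde y)$. It suffices to prove that, on $\mathcal N_n$,

$$\tilde G\ge G+\sum_{j=k}^n\alpha_j,\qquad \tilde H\le H-\sum_{j=k}^n\beta_j. \tag{1}$$

This is clear for $n=k$. Assume it for $n-1$ and take $s\in\mathcal N_n$. Form the lexicographic minima, over predecessors $u$ of $s$,

$$P=\min_u\,(G(u)+c(u,s),\,u),\qquad Q=\min_u\,(H(u)+c(u,s),\,u).$$

The state $s$ is red exactly when $P<Q$. By induction, $\tilde P\ge P$ and $\tilde Q\le Q$.

If $s$ is blue under $(\tilde x,\tilde y)$, the first inequality in (1) is trivial. Otherwise $P\le\tilde P<\tilde Q\le Q$, so $s$ is red in both systems. The first entry of $\tilde P$ exceeds that of $P$ by at least $\alpha_k+\dots+\alpha_{n-1}$. Adding $\tilde x_s\ge x_s+\alpha_n$ gives the first inequality.

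Likewise, the second inequality is trivial if $s$ is red under $(x,y)$. Otherwise $s$ is blue in both systems, and we compare the first entries of $\tilde Q$ and $Q$. $\square$

### 1.3. Comparison with a random walk

Order sign vectors coordinatewise, and write $U_m=\epsilon_1+\dots+\epsilon_m$.

**Lemma 3.** *Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, and let $0\le m_1\le\dots\le m_N$. Let $\Phi_n$ be an extended real function of the first $m_n$ signs such that $\Phi_n-U_{m_n}$ is nondecreasing. Then, for any rate $r$,*

$$\Pr(|\Phi_n|\le r_n\text{ for all }n\le N)\le\Pr(|U_{m_n}|\le r_n+1\text{ for all }n\le N).$$

**Proof.** We build each event by introducing the signs one at a time and imposing each constraint as soon as its signs are present. Throughout, the surviving vectors are partitioned into chains, that is, totally ordered sets. We start with one chain containing the empty vector, and we discard chains that become empty.

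When a sign is introduced, replace each chain $z_1<\dots<z_\ell$ by the two chains

$$(z_1,-1)<\dots<(z_\ell,-1)<(z_\ell,1),\qquad (z_1,1)<\dots<(z_{\ell-1},1).$$

Their sizes are $\ell+1$ and $\ell-1$. When a constraint is imposed, delete the vectors that violate it. Constraints with $r_n=\infty$ can be ignored.

Consider the first event. Finite values of $\Phi_n$ at distinct elements of a chain differ by at least $2$. Constraint $n$ therefore leaves *at most* $\min(\ell,\lfloor r_n\rfloor+1)$ elements of a chain of size $\ell$.

For the second event, the coordinate sums along a chain of size $\ell$ are always $-(\ell-1),-(\ell-3),\dots,\ell-1$, since both operations preserve this pattern. If constraint $n$ deletes something and leaves $j$ elements, then a deleted element has sum $j+1$. Hence $j+1>r_n+1$. The constraint therefore leaves *at least* $\min(\ell,\lfloor r_n\rfloor+1)$ elements.

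By induction, the chains for the first event can at every step be matched with distinct chains for the second event that are at least as large. Counting vectors completes the proof. $\square$

**Theorem 4** (comparison). *Under Assumptions 1 and 2, for any coloring of $\mathcal N_k$, any rate $r$ and any $N\ge k$,*

$$\Pr(|D_n|\le r_n,\ k\le n\le N)\le\Pr(|B(v_n)-B(v_{k-1})|\le r_n,\ k\le n\le N).$$

**Proof.** Condition on the perturbations before stage $k$. In Lemma 1 take the $x_s$ independent with the laws of the $X_s$, and take $y_s=-x_s$. Put

$$\rho_n=\Big(\sum_{s\in\mathcal N_n}\sigma_s^{-2}\Big)^{-1},\qquad Y_n=\rho_n\sum_{s\in\mathcal N_n}\sigma_s^{-2}x_s .$$

Then $\operatorname{Var}Y_n=\operatorname{Cov}(x_s,Y_n)=\rho_n$ for $s\in\mathcal N_n$. The residuals $x_s-Y_n$ are thus jointly independent of $Y_n$. By Assumption 2 we can generate $2Y_n$ as a sum $\xi_n+\xi'_n$ of independent centered normals with $\operatorname{Var}\xi_n=v_n-v_{n-1}$. Condition also on all residuals and all $\xi'_n$.

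Now $D_n(x,y)$ is a Borel function $\Psi_n(\xi_k,\dots,\xi_n)$. Raising $\xi_j$ by $t$ raises $x$ and lowers $y$ by $t/2$ throughout stage $j$. By Lemma 2, $\Psi_n-(\xi_k+\dots+\xi_n)$ is nondecreasing. Let $A$ be the set of vectors $\xi=(\xi_k,\dots,\xi_N)$ with $|\Psi_n|\le r_n$ for $k\le n\le N$.

For $h>0$, let $\xi^h_n$ be $h$ times a sum of $\lfloor(v_n-v_{n-1})/h^2\rfloor$ fair signs, all signs being independent. Lemma 3, applied to $\Psi_n/h$, gives

$$\Pr(\xi^h\in A)\le\Pr(|\xi^h_k+\dots+\xi^h_n|\le r_n+h,\ k\le n\le N). \tag{2}$$

As $h\to0$, $\xi^h$ converges in law to $\xi$. The set $A$ is a finite intersection of increasing and decreasing sets. The boundary of such a set meets each line parallel to $(1,\dots,1)$ at most once, and so has measure zero. Hence the left side of (2) tends to $\Pr(\xi\in A)$. The right side tends to the Brownian probability in the theorem. Averaging over the conditioning variables gives the result. $\square$

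Equality holds for two disjoint paths of opposite colors with zero nominal costs, $k=1$, and $\sigma_s^2=(v_n-v_{n-1})/2$ on $\mathcal N_n$.

## 2. Weak reachability at a given rate

Weak reachability asks that distant states be attainable at nearly optimal cost. We keep this requirement but let the rate $r$ say what "nearly" means.

**Definition** (weak $r$-reachability). A sequence $s_n\to\infty$ is *weakly $r$-reachable* if there is a $k_0$ with the following property. For each $k\ge k_0$ and all sufficiently large $n$, the state of $\pi^*(s_n)$ at stage $k$ has excess at most $r_k$.

For $a\in\mathcal N_k$ with $k\ge1$, let $D^a_n$ be the margin obtained by coloring $a$ red and the rest of $\mathcal N_k$ blue.

**Definition** (separation). The costs are *$r$-separated* if, for every state $a$ other than the root, $|D_n^a|>r_n$ for infinitely many $n$.

### 2.1. Policy convergence

We first relate these definitions to [4]. Costs there are *uniformly convergent*, meaning that $\tau_n=\sup_\pi\sum_{j>n}|C(\pi_j)|\to0$. Total cost is then continuous in $\pi$ and attains its minimum $f^*$. Theorem 4 of [4] states that a sequence $s_n\to\infty$ is then weakly reachable if and only if $f(s_n)\to f^*$.

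**Lemma 5.** *Let the costs be fixed and uniformly convergent, and let $r_n\to0$ with $r_n>2\tau_n$. Then weak $r$-reachability is equivalent to weak reachability. If the strategy of least total cost is unique, then it is $r$-optimal and the costs are $r$-separated.*

**Proof.** Let $u$ be the state of $\pi^*(s)$ at stage $k$. Both $|f_k-f^*|$ and $|f(u)-f(s)|$ are at most $\tau_k$, so

$$|e(u)-(f(s)-f^*)|\le2\tau_k .$$

Thus $\{s_n\}$ is weakly $r$-reachable exactly when $f(s_n)\to f^*$.

A unique optimum is efficient, because replacing an initial segment by a selected path preserves optimality. Its excess at stage $k$ is at most $2\tau_k$.

Finally, suppose $|D_n^a|\le r_n$ for all large $n$. Then there are paths to stage $n$ through $a$, and paths to stage $n$ avoiding $a$, whose costs tend to $f^*$. Their limit points give two different optima. $\square$

**Theorem 6** (policy convergence). *If the costs are $r$-separated, there is at most one $r$-optimal strategy. Moreover, for $s_n\to\infty$, the paths $\pi^*(s_n)$ converge to an $r$-optimal strategy if and only if $\{s_n\}$ is weakly $r$-reachable.*

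**Proof.** Suppose there are two $r$-optimal strategies, and let $a$ lie on only one of them. For all large $n$, both minima defining $D_n^a$ lie in $[f_n,f_n+r_n]$. This contradicts separation.

If $\{s_n\}$ is weakly $r$-reachable, every limit point of $\{\pi^*(s_n)\}$ is $r$-optimal. There is then exactly one limit point, so the paths converge. The converse follows from the definitions. $\square$

### 2.2. The forward algorithm

*Stopping sets* are finite nonempty sets $S_1,S_2,\dots$ of states other than the root, whose least stage tends to infinity. They may depend on the costs.

**Forward Algorithm** [4]. For $n=1,2,\dots$, compute $\pi^*(s)$ for all $s\in S_n$. Stop at the first index $N^*$ at which these paths share their first decision, and return that decision.

**Theorem 7.** *Let the costs be $r$-separated. The Forward Algorithm stops and returns the first decision of the unique $r$-optimal strategy if:*

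(i) *either every sequence with $s_n\in S_n$ is weakly $r$-reachable, or, for all large $n$, $S_n\subseteq\mathcal N_n$ and $e\le r_n$ on $S_n$;*

(ii) *each $S_n$ contains a state of an $r$-optimal strategy.*

**Proof.** By (ii) and Theorem 6, there is exactly one $r$-optimal strategy $\pi^*$. Color its state $a$ at stage 1 red and the rest of $\mathcal N_1$ blue. Every $S_n$ contains a red state, so any decision returned is $\pi_1^*$.

If the algorithm never stops, every $S_n$ also contains a blue state $s_n$. Under the first alternative in (i), Theorem 6 gives $\pi^*(s_n)\to\pi^*$, which is impossible. Under the second, $|D_n^a|\le r_n$ for all large $n$, contrary to separation. $\square$

The same argument finds any fixed number of initial decisions. By Lemma 5, Theorems 6 and 7 contain Corollary 5 and Theorem 6 of [4]. Their usefulness depends on which rates give separation, and we now settle this.

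### 2.3. The necessary and sufficient rate

**Theorem 8.** *Fix $0=v_0<v_1<\cdots$ and a rate $r$. The following are equivalent, where each of* (b)–(e) *is asserted for every staged network and all costs satisfying Assumptions 1 and 2 with this sequence $v$.*

(a) *Almost surely, $|B(v_n)|>r_n$ for infinitely many $n$.*

(b) *Almost surely, the costs are $r$-separated.*

(c) *Almost surely, there is at most one $r$-optimal strategy.*

(d) *Almost surely, $\pi^*(s_n)$ converges for every weakly $r$-reachable sequence $\{s_n\}$.*

(e) *Almost surely, the Forward Algorithm stops for all stopping sets satisfying* (i) *and* (ii) *of Theorem 7.*

**Proof.** *Sufficiency of* (a): Fix $a\in\mathcal N_k$. The sequences $\{B(v_n)\}_{n\ge k}$ and $\{B(v_n)-B(v_{k-1})\}_{n\ge k}$ are Markov chains with the same transitions and nondegenerate normal initial laws. Their laws thus have the same null sets. By (a), for each $n_0\ge k$,

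$$\Pr(|B(v_n)-B(v_{k-1})|\le r_n\text{ for all }n\ge n_0)=0 .$$

Apply Theorem 4 with $r_n$ replaced by $\infty$ for $n<n_0$, and let $N\to\infty$. We obtain $\Pr(|D_n^a|\le r_n\text{ for all }n\ge n_0)=0$. There are countably many pairs $(a,n_0)$, so (b) holds. Theorems 6 and 7 show that (b) implies (c), (d) and (e).

*Necessity of* (a): If (a) fails, then for some $n_0$,

$$\Pr(|B(v_n)|<r_n\text{ for all }n\ge n_0)>0 .$$

The inequalities may be taken strict because each $B(v_n)$ has a density.

Take two disjoint infinite paths from the root, called rows, with zero nominal costs and $\sigma_s^2=(v_n-v_{n-1})/2$ on $\mathcal N_n$. For each $n\ge n_0$ with $r_n<\infty$, join each state at stage $n$ to the next state of the other row at nominal cost $r_n$. Put $S_n=\mathcal N_n$ for $n<n_0$, and $S_n=\{s\in\mathcal N_n:e(s)\le r_n\}$ otherwise. A state outside $S_n$ is never a selected predecessor. Hence every efficient strategy is $r$-optimal, and (i) and (ii) hold for every outcome.

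The differences $\Delta_n$ between the costs of the two rows through stage $n$ have the joint law of the $B(v_n)$. With positive probability, $|\Delta_n|<r_n$ for all $n\ge n_0$. On that event, by induction, no crossing arc is selected. Both rows are then $r$-optimal and the algorithm never stops. A sequence alternating between the rows is weakly $r$-reachable, but its selected paths do not converge. Thus (c), (d) and (e) fail, and so does (b). $\square$

Condition (a) involves neither the arcs nor the nominal costs, and it can be evaluated explicitly.

**Corollary 9.** *The conditions of Theorem 8 hold whenever $\liminf r_n/\sqrt{v_n}=0$. If $\{v_n\}$ is bounded, they hold if and only if $\liminf r_n=0$. If $v_n$ is proportional to $n$ and $r_n=\phi_n\sqrt{v_n}$, with $\phi_n$ finite, positive and nondecreasing, they hold if and only if*

$$\sum_n\frac{\phi_n}{n}\,\exp(-\phi_n^2/2)=\infty. \tag{3}$$

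**Proof.** By Fatou's lemma, the probability that $|B(v_n)|\le r_n$ for all large $n$ is at most $\liminf\Pr(|B(v_n)|\le r_n)$. This gives the first claim.

If $v_n\to v_\infty<\infty$, then $B(v_n)\to B(v_\infty)$. When $\liminf r_n>0$, the event $|B(v_\infty)|<\liminf r_n$ has positive probability, so (a) fails. Together with the first claim, this gives the second.

The third claim is the integral test in the law of the iterated logarithm [8]. Partial sums of independent standard normals exceed $\phi_n\sqrt n$ in absolute value infinitely often with probability one if (3) holds, and with probability zero otherwise. $\square$

Thus vanishing excess, at least along a subsequence, is the right condition when the accumulated variance is bounded. When $v_n=4\sigma^2n/W$, the choice $\phi_n=\sqrt{2\log\log n}$ for large $n$ satisfies (3) and gives the rate stated in the Introduction. For $W=2$, no larger constant multiple of that rate works.

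**Remark.** The sizes of the stages cannot be ignored. Attach to the root two disjoint networks, each with $W_n$ states at stage $n$, all arcs between its consecutive stages, zero nominal costs and unit variances. The minimum of $m$ independent standard normals differs from $-\sqrt{2\log m}$ by an amount tending to zero in probability. So if $W_n$ grows fast enough, then with probability at least $1/2$ the best costs in the two parts stay within $1$ of each other forever. Separation then fails even for $r_n\equiv1$.

Normality is needed for the exact constant but not for the order of growth. The next result allows arbitrary laws, including discrete ones.

**Theorem 10.** *Let Assumption 1 hold. Choose $\delta>0$ and real numbers $z_s$, and put*

$$p_n=2\min\Big\{\prod_{s\in\mathcal N_n}\Pr(X_s\le z_s),\ \prod_{s\in\mathcal N_n}\Pr(X_s\ge z_s+\delta)\Big\},\qquad V_n=\sum_{j=1}^np_j .$$

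*If $V_n\to\infty$ and $\limsup r_n/\sqrt{V_n\log\log V_n}<\delta/\sqrt2$, then the costs are almost surely $r$-separated.*

**Proof.** Fix $a\in\mathcal N_k$ and $n_0\ge k$, and apply Lemma 1 with $x$ and $y$ independent. The law of $(x_s)_{s\in\mathcal N_n}$ is a mixture

$$\tfrac12p_n\mu^-+\tfrac12p_n\mu^++(1-p_n)\mu^0,$$

where $\mu^-$ is carried by $\{x_s\le z_s\text{ for all }s\}$ and $\mu^+$ by $\{x_s\ge z_s+\delta\text{ for all }s\}$. To generate this vector, draw one sample from each of the three laws and declare the stage active with probability $p_n$. At an active stage, a fair sign chooses between the first two samples. At an inactive stage, use the third.

Condition on everything except the signs, and let $m_n$ count the active stages among $k,\dots,n$. By Lemma 2, $2D_n^a/\delta-U_{m_n}$ is nondecreasing in the signs. Lemma 3 bounds the conditional probability that $|D^a_n|\le r_n$ for all $n\ge n_0$ by

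$$\Pr(|U_{m_n}|\le2r_n/\delta+1\text{ for all }n\ge n_0). \tag{4}$$

The strong law for independent indicators gives $m_n/V_n\to1$ almost surely. Then $m_n$ takes every large integer value, and for some $\eta>0$ we eventually have

$$2r_n/\delta+1\le(1-\eta)\sqrt{2m_n\log\log m_n}.$$

By the law of the iterated logarithm, (4) is zero. A countable union over $a$ and $n_0$ finishes the proof. $\square$

For stages of bounded size and any common nondegenerate law, this allows $r_n=\eta\sqrt{n\log\log n}$ for some $\eta>0$. If the law has finite variance, two disjoint rows show that this order cannot be raised.

The simplest stopping sets are whole stages. Write $b_n=\max_{s\in\mathcal N_n}e(s)$.

**Corollary 11.** *Under Assumptions 1 and 2, suppose $b_n/\sqrt{v_n}\to0$ in probability. Then, almost surely, there is exactly one efficient strategy $\pi^*$, we have $\pi^*(s_n)\to\pi^*$ for every sequence $s_n\to\infty$, and the Forward Algorithm with $S_n=\mathcal N_n$ stops and returns $\pi^*_1$.*

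**Proof.** Choose $n_1<n_2<\cdots$ with $\Pr(b_{n_j}>2^{-j}\sqrt{v_{n_j}})\le2^{-j}$. Put $r_{n_j}=2^{-j}\sqrt{v_{n_j}}$, and $r_n=\infty$ at other stages. By Corollary 9 and the Borel–Cantelli lemma, almost surely the costs are $r$-separated and $b_n\le r_n$ for all large $n$. Every efficient strategy is then $r$-optimal, and every sequence $s_n\to\infty$ is weakly $r$-reachable. Apply Theorems 6 and 7. $\square$

Here $N^*$ is a forecast horizon. Whatever the later data, the selected path to every later state begins with the decision returned.

Theorem 4 also controls the length of the horizon.

**Theorem 12.** *Let Assumptions 1 and 2 hold, and let the sets $S_n\subseteq\mathcal N_n$ depend measurably on the costs. Suppose that, almost surely, every selected path to $S_N$ has excess at most $r_n$ at each stage $n\le N$. Then*

$$\Pr(N^*>N)\le2\Pr(|B(v_n)|\le r_n,\ 1\le n\le N).$$

**Proof.** If $N^*>N$, two selected paths to $S_N$ have different first decisions. Half of all colorings of $\mathcal N_1$ give these paths different colors. For each such coloring, $|D_n|\le r_n$ for all $n\le N$. Average the bound of Theorem 4 over all colorings. $\square$

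## 3. Applications

We consider three models in which total costs may diverge. In none of them is uniqueness assumed.

### 3.1. Discrete optimal search

In the search model of [4, Section 3.1], a searcher moves in a finite box $L\subset\mathbb Z^m$, changing each coordinate by at most one per period. Position $a$ in period $n$ earns $R_nq_n(a)$, where $q_n(a)\in[0,1]$ is the probability that the target is there. Termination is proved in [4] when $\sum R_n<\infty$ and the optimum is unique.

**Theorem 13.** *Let $\{R_n\}$ be any bounded positive sequence. Let the rewards be $R_n(q_n(a)+\sigma Z_{n,a})$, where $\sigma>0$ and the $Z_{n,a}$ are independent standard normals. Then the conclusions of Corollary 11 hold.*

**Proof.** Take costs to be negative rewards, with $v_n=4\sigma^2|L|^{-1}\sum_{j\le n}R_j^2$. For some $\ell$, any position can be reached from any other in exactly $\ell$ moves. Diverting a best path during its last $\ell$ moves gives, for $n>\ell$,

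$$b_n\le2\sum_{j=n-\ell+1}^nR_j\Big(1+\sigma\max_a|Z_{j,a}|\Big).$$

If $\sum R_j^2<\infty$, then $\mathbb Eb_n\to0$. Otherwise $\mathbb Eb_n$ is bounded and $v_n\to\infty$. In both cases $b_n/\sqrt{v_n}\to0$ in probability. $\square$

### 3.2. Undiscounted problems with growing state spaces

The number of states and the time needed to move between them may both be unbounded.

**Theorem 14.** *Let Assumptions 1 and 2 hold with bounded nominal costs and $\sigma_s=\sigma$. Suppose $|\mathcal N_n|=O(n^\beta)$. Suppose also that, for large $n$, every state of $\mathcal N_n$ can be reached from every state of $\mathcal N_{n-\ell_n}$, where $\ell_n=O(n^\gamma)$. If $\beta,\gamma\ge0$ and $\beta+2\gamma<1$, then the conclusions of Corollary 11 hold.*

**Proof.** We may take $v_n$ of order $n^{1-\beta}$. Uniformly in $j\le n$, the expected maximum of $|X_s|$ over $\mathcal N_j$ is $O(\sqrt{\log n})$. Diverting a best path as before gives $\mathbb Eb_n=O(n^\gamma\sqrt{\log n})=o(\sqrt{v_n})$. $\square$

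### 3.3. Switching costs

A facility operates in one of $W$ modes in each period, and every change of mode is feasible. Moving from mode $i$ to mode $j$ in period $n$ costs

$$d_n(i,j)+h_n(j)+X_{n,j}.$$

Here $0\le d_n(i,j)\le K$, the operating costs $h_n(j)$ are arbitrary, and the $X_{n,j}$ are independent centered normals of variance $\sigma^2>0$. Take $S_n=\{s\in\mathcal N_n:e(s)\le K\}$.

Put $\theta=2\sigma/\sqrt W$. Let $T$ be the first time that a random walk from $0$, with centered normal steps of variance $\theta^2$, leaves $[-K,K]$.

**Theorem 15.** *Almost surely there is exactly one efficient strategy, and the Forward Algorithm returns its first decision. Moreover, $\Pr(N^*>n)\le2\Pr(T>n)$ for all $n$, and*

$$\mathbb EN^*\le2\Big(1+\frac{K\sqrt W}{2\sigma}\Big)^2 .$$

**Proof.** A state with excess greater than $K$ is never a selected predecessor, since a best state at its stage is cheaper for every successor. Thus Theorems 7, 8 and 12 apply with $r_n\equiv K$ and $v_n=\theta^2n$, and every efficient strategy is $r$-optimal. It remains to bound $\mathbb ET$.

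The time $T$ has a geometric tail bound, so Wald's identity gives $\theta^2\,\mathbb ET=\mathbb E(K+J)^2$, where $J$ is the overshoot at exit. Given the previous position and the side of exit, $J$ is the amount by which a step exceeds a nonnegative level, conditional on exceeding it. Since the normal tail is log-concave, $J$ is stochastically at most the absolute value of a step. Hence $\mathbb EJ^2\le\theta^2$ and $\mathbb ET\le(1+K/\theta)^2$. $\square$

Take two modes with $h_n=0$, a free initial choice, and cost $K$ for a change of mode and $0$ otherwise. Then $N^*$ has exactly the law of $T$. For $W=2$, the tail bound is therefore best possible up to its factor $2$.

## 4. Summary and conclusions

Under independent normal perturbations, the conclusions of [4] hold almost surely for $r$-optimal strategies, without uniform convergence or uniqueness. The rates that may replace weak reachability are exactly those that Brownian motion, observed at the times $v_n$, crosses infinitely often. A network with two rows is the worst case.

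The results concern the perturbed costs, and the necessity in Theorem 8 refers to the whole class of problems with a given $v$. A particular network may tolerate a larger rate. We do not know whether the factor $1/W$ in $v_n$ has the right order for large $W$ and equal variances. Nor do we treat Markov decision processes whose rewards are perturbed at the stochastic states, since their network costs are dependent.

## References

[1] D. Ahlberg, "Asymptotics of first-passage percolation on one-dimensional graphs," *Advances in Applied Probability* 47 (2015) 182–209.

[2] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Communications in Mathematical Physics* 130 (1990) 489–528.

[3] J.C. Bean and R.L. Smith, "Conditions for the existence of planning horizons," *Mathematics of Operations Research* 9 (1984) 391–401.

[4] J.C. Bean and R.L. Smith, "Conditions for the discovery of solution horizons," *Mathematical Programming* 59 (1993) 215–229.

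[5] N.G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk, "On the set of divisors of a number," *Nieuw Archief voor Wiskunde* (2) 23 (1951) 191–193.

[6] T. Cheevaprawatdomrong, I.E. Schochetman, R.L. Smith and A. Garcia, "Solution and forecast horizons for infinite-horizon nonhomogeneous Markov decision processes," *Mathematics of Operations Research* 32 (2007) 51–72.

[7] P. Erdős, "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society* 51 (1945) 898–902.

[8] W. Feller, "The law of the iterated logarithm for identically distributed random variables," *Annals of Mathematics* 47 (1946) 631–638.

[9] O. Häggström and R. Pemantle, "Absence of mutual unbounded growth for almost all parameter values in the two-type Richardson model," *Stochastic Processes and their Applications* 90 (2000) 207–222.

[10] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Physical Review Letters* 35 (1975) 1399–1401.

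[11] D.J. Kleitman, "On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors," *Advances in Mathematics* 5 (1970) 155–157.

[12] T.D. Lortz, I.S. Dolinskaya, A. Ghate and R.L. Smith, "Solvability in infinite horizon optimization," *Operations Research Letters* 43 (2015) 498–503.

[13] S.M. Ryan and J.C. Bean, "Degeneracy in infinite horizon optimization," *Mathematical Programming* 43 (1989) 305–316.

[14] S.M. Ryan, J.C. Bean and R.L. Smith, "A tie-breaking rule for discrete infinite horizon optimization," *Operations Research* 40 (1992) S117–S126.

[15] I.E. Schochetman and R.L. Smith, "Existence and discovery of average optimal solutions in deterministic infinite horizon optimization," *Mathematics of Operations Research* 23 (1998) 416–432.

[16] I.E. Schochetman and R.L. Smith, "Existence of efficient solutions in infinite horizon optimization under continuous and discrete controls," *Operations Research Letters* 33 (2005) 97–104.
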